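# Backdoor Mitigation for ML Models That Remember: Juntas Are Sufficient and, on Biased Data, Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, De and Servedio [CDS26] showed how to remove backdoors from a black-box ML model, using a number of queries independent of the dimension, while nearly matching the best $k$-junta in a chosen class. Their guarantee treats the model as a fixed function. We ask what survives when the model can *remember the user's queries*. Memory defeats every dimension-free junta mitigator that draws no clean samples, including theirs. Using clean samples as one-time pads, we give a dimension-free mitigator with the same accuracy whose queries are exactly i.i.d., and which is secure against models with memory. Our main result is a converse. On the $p$-biased cube, for every rational $p\ne 1/2$, the best loss achievable in this setting on a renaming-closed family of targets *equals* its distance from bounded-size juntas. On the uniform cube the only further possibilities are functions of boundedly many linear forms modulo a power of two.

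## 1 Introduction

The developer of an ML model can plant backdoors that no efficient test will find [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] therefore proposed to *mitigate* backdoors without finding them. The user queries the suspect model in order to simulate a canonical one, whose distribution depends only on the population. In [CDS26] this is done for arbitrary labels on $\{0,1\}^d$, with a junta as the canonical model and with query complexity independent of $d$.

These defenses use queries that are individually random but correlated with one another. A developer who hosts the model sees those correlations. It can answer ordinary traffic correctly and lie on queries that are related to earlier ones. This leads to our question:

> *Which targets admit dimension-free mitigation when the model remembers what it has been asked?*

**Setup.** Inputs come from the product distribution $\mu$ on $\{0,1\}^d$ in which each bit is $1$ with probability $p$. The case $p=1/2$ is the setting of [CDS26]. Labels are given by an arbitrary target $f:\{0,1\}^d\to\{\pm1\}$. The user may draw clean samples $(y,f(y))$, which the developer does not see.

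**Backdoors.** A *stateful* model chooses a new *snapshot* $\tilde f$ before each query, as a function of the earlier queries. It is *$\varepsilon$-accurate* if every snapshot has population loss at most $\varepsilon$. Such a model is accurate on fresh data at every moment.

**The goal: Dimension-free mitigation against stateful models.** On every challenge input $x^*$, the user should output $g(x^*)$ for an accurate canonical model $g$. The numbers of samples and queries should not depend on $d$.

### 1.1 Our results

Two examples show how memory changes the problem.

(a) Let $p=1/2$ and $f(x)=(-1)^{x_i}$ for an unknown $i$. Against an accurate stateful model, every dimension-free mitigator that draws no samples is correct with probability at most $1/2+o(1)$ (Proposition 6). This applies to the mitigator of [CDS26], whose theorem concerns only fixed models.

(b) Let $f$ be an unknown parity. For $p=1/2$, one sample and one query suffice, since $f(x^*)=f(y)f(y\oplus x^*)$. For $p=1/3$, three queries suffice against a fixed model. Against a stateful model at $p=1/3$, no bounded cost gives a constant advantage over guessing (Section D.3).

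**Main theorem (informal version of Theorems 3 and 4).**

1. **Juntas are sufficient.** *Let $\mathcal C$ be closed under restrictions and renaming. There is a dimension-free mitigator, secure against stateful models of loss $\Theta(\alpha^2/k^2)$, whose canonical model is within $\alpha$ of the best $k$-junta in $\mathcal C$. Its queries are i.i.d. from $\mu$.*
2. **Juntas are necessary.** *Let $p\neq1/2$ be rational. A mitigator of bounded cost that is secure against stateful models on all renamings of $f$ cannot noticeably outperform the best junta of bounded size.*
3. **The uniform cube.** *For $p=1/2$, item 1 extends to functions of $k$ parities, with exponential dependence on $k$. Item 2 holds for functions of boundedly many linear forms modulo a bounded power of two.*

**Discussion.** In [CDS26], juntas are a design choice made for efficiency and interpretability. On biased data, item 2 shows that memory forces this choice. Corollary 5 gives the resulting exact formula for the optimal loss. It also gives an exact formula at $p=1/2$ for families closed under XOR substitution.

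Our mitigator's queries reveal nothing about $x^*$. If the model is inaccurate, the mitigator may abort, but with high probability it gives no non-canonical answer. The price is that every prediction uses fresh samples. This is unavoidable, since $T$ predictions require $\Omega(T)$ samples (Proposition 6).

### 1.2 Relation to Prior Work

The closest works are [GSVV25] and [CDS26], both of which assume a fixed model. We use their notion of canonicalization. From [CDS26] we also take the plan of implicit learning through coordinate oracles [DLM+07, DMN19].

Programs that adapt to earlier calls were studied in program checking [BLR91], and hiding an input from an oracle goes back to [AFK89]. Covert learning [CK21] disguises queries under computational assumptions. The learners of [IKOS19, HJ23] split correlated pairs of queries between non-colluding servers. We use that idea with clean samples in place of one server. Those learners output a whole hypothesis, so their cost grows with $d$.

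Hiding known examples among queries is a standard audit [GRSY21, GJK+24]. In particular, [GJK+24] verify a junta *sent by a prover* using a dimension-free number of examples, and may reject when the prover lies. Our model returns only labels, and our mitigator must answer against every accurate model. Online-erasure-resilient testing [KRV22] allows a limited number of changes after each query, whereas a snapshot may be wrong on an $\varepsilon$ fraction of the domain.

The converse rests on a structure theorem for three-wise correlations. Bhangale, Khot, Liu and Minzer [BKLM24] show that such correlations come from low-degree functions times product functions, for pairwise-connected distributions with atoms of constant probability. Here the mitigator chooses the distribution, and both hypotheses may fail. We also need a stronger conclusion, one that excludes functions such as majority.

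**Limitations.** The junta size in the converse comes from compactness and regularity arguments, and we give no useful bound on it. The converse lets $d$ grow while the number of relevant variables stays fixed. For general families at $p=1/2$, we do not close the gap between forms modulo $2$ and forms modulo higher powers of two. As in [CDS26], setup time is at least exponential in $k$.

### 1.3 Technical Overview

**Coordinate oracles from independent queries:** If a query $z$ is a noisy copy of a private sample $y$, the model sees only a fresh draw from $\mu$. The user can nevertheless estimate $\mathbf E[f(y)f(z)]$, and hence the noisy influence of any set of coordinates. Hashing isolates the influential coordinates, as in [FKR+04, CM05, GOS+11]. To read an isolated coordinate of $x$, we ask whether its bucket stays influential after intersection with $\{i:x_i=1\}$.

**The attack:** The model refuses to cooperate on any query that does not look independent of $x^*$ and of the queries it has already accepted. So $x^*$ looks independent of the samples, and separately of the accepted queries. The mitigator controls only how these two groups are coupled.

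**Why only juntas survive:** A unitary dilation shows that anything predictable in this way is a mixture of phases $e^{\mathrm i\theta\cdot x}$. An isoperimetric inequality on cycles shows that the small angles $\theta_j$ contribute nothing. A product theorem for XOR games shows that many large angles are possible only if finitely many $p$-biased coins can simulate an exactly fair die. For rational $p\ne1/2$, they cannot.

## A Preliminaries

### A.1 Notation

The bias $p\in(0,1)$ is a known constant, and $p_0=\min(p,1-p)$. We write $\mu$ for the $p$-biased measure in any dimension. Expectations, norms and $\operatorname{dist}(f,g)=\Pr[f\ne g]$ refer to $\mu$.

For $f:\{0,1\}^n\to\mathbb R$ and an injection $\sigma:[n]\to[d]$, put $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$ and $f_\sigma(x)=f(x_\sigma)$. We also define $f^\oplus(x,x')=f(x\oplus x')$, a function of $2n$ variables.

### A.2 Hypothesis classes

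Let $\mathcal C$ be a nonempty class closed under restrictions and renaming. As in [CDS26], $\mathcal C_k$ consists of its $k$-juntas, and $\mathcal C'_k$ consists of its members that depend only on $x_1,\dots,x_k$. We write $\mathcal J_k$ for all $k$-juntas. We write $\mathcal L_k^{(r)}$ for all Boolean functions of at most $k$ linear forms $\sum_i a_ix_i \bmod r$.

### A.3 Fourier basics

We expand $f=\sum_S\hat f(S)\chi_S$ in the orthonormal basis $\chi_S(x)=\prod_{i\in S}\frac{p-x_i}{\sqrt{p(1-p)}}$, and identify sets with vectors in $\mathbb F_2^d$. Suppose $y\sim\mu$, and form $z$ by independently keeping each $y_i$ with probability $\rho_i$ and resampling it otherwise. Then $z\sim\mu$ and

$$\mathbf E[f(y)f(z)]=\sum_S\hat f(S)^2\prod_{i\in S}\rho_i.\tag{1}$$

### A.4 The stateful mitigation model

**Definition 1 (Stateful model).** A stateful model knows $f$, the challenges and the mitigator's code, but not its coins or samples. Before each query it chooses a snapshot $\tilde f$, depending on the earlier queries, and it answers using $\tilde f$. It is *$\varepsilon$-accurate* if $\operatorname{dist}(\tilde f,f)\le\varepsilon$ always holds.

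**Definition 2 (Security).** A local mitigator of *cost $(m,q)$* receives $x^*$, uses at most $m$ samples and $q$ adaptive queries including setup, and outputs $\pm1$ or $\bot$ (abort). It is *$(\varepsilon,\beta)$-secure on $f$ with loss $\kappa$* if there is a random function $g$ satisfying two conditions:

- $\mathbf E\operatorname{dist}(g,f)\le\kappa$.
- For every $x^*$ and every $\varepsilon$-accurate stateful model, the output is within total variation distance $\beta$ of $g(x^*)$.

The converse needs only this weak notion. The algorithm satisfies a stronger one.

**Theorem 3.** *Let $k\geq1$, $\alpha,\delta\in(0,1/2)$ and $\varepsilon=\alpha^2/(2016k^2)$. There is a mitigator with a setup phase and an evaluation phase, and for each target $f$ a distribution $\mathcal G^{\rm ideal}(f)$ on $\mathcal C_k$, with the following properties.*

1. ***Efficiency:*** *Setup uses $\mathrm{poly}(k/\alpha,\log|\mathcal C'_k|,\log\frac1\delta)$ samples and queries, and time $d\cdot\mathrm{poly}((k/\alpha)^k|\mathcal C'_k|,\log\frac1\delta)$. Each evaluation uses $\mathrm{poly}(k/\alpha,\log\frac1\delta)$ samples and queries, and time $d\cdot\mathrm{poly}(k/\alpha,\log\frac1\delta)$.*
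2. ***Independence:*** *In each phase the queries are i.i.d. from $\mu$, conditioned on the challenge and on all earlier phases.*
3. ***Accuracy:*** *Every $g$ in the support of $\mathcal G^{\rm ideal}(f)$ has $\operatorname{dist}(g,f)\le\operatorname{dist}(f,\mathcal C_k)+\alpha$.*
4. ***Security:*** *For any stateful model and $T$ adaptively chosen challenges, the execution can be coupled with $g\sim\mathcal G^{\rm ideal}(f)$ so that the following holds with probability at least $1-(T+2)\delta$. Every output is $g(x^*)$ or $\bot$, and if the model is $\varepsilon$-accurate then no output is $\bot$.*

*For $p=1/2$, items 2–4 also hold for $\mathcal L^{(2)}_k$ in place of $\mathcal C_k$, with $\varepsilon=\alpha^22^{-k}/6048$ and $\mathrm{poly}(2^k/\alpha,\log\frac1\delta)$ samples and queries per phase.*

**Theorem 4.** *Let $p$ be rational, $m,q\ge1$ and $\gamma>0$. There is $K=K(p,m,q,\gamma)$ such that the following holds for every $n$, every $f:\{0,1\}^n\to\{\pm1\}$, every $\varepsilon>0$ and all sufficiently large $d$. If a mitigator of cost $(m,q)$ is $(\varepsilon,\beta)$-secure with loss $\kappa$ on every $f_\sigma$, then*

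$$\kappa+\beta+\gamma\ \ge\ \begin{cases}\operatorname{dist}(f,\mathcal J_K)&\text{if }p\ne1/2,\\ \operatorname{dist}(f,\mathcal L_K^{(2^m)})&\text{if }p=1/2.\end{cases}$$

*If $p=1/2$ and the hypothesis holds instead on every $(f^\oplus)_\sigma$, then $\kappa+\beta+\gamma\ge\operatorname{dist}(f,\mathcal L_K^{(2)})$.*

Here $K$ is independent of $n$ and $\varepsilon$. The mitigator may be tailored to $f$ and have unlimited running time.

Let $\mathcal F$ be a family of Boolean functions closed under $f\mapsto f_\sigma$. Call $\kappa$ *achievable* if for every $\beta>0$ there are $\varepsilon>0$, $m$ and $q$ such that, in every dimension, some mitigator of cost $(m,q)$ is $(\varepsilon,\beta)$-secure with loss $\kappa$ on all members of $\mathcal F$ of that dimension. Let $\kappa^*(\mathcal F)$ be the infimum of the achievable values.

**Corollary 5.** *For rational $p\neq1/2$,*

$$\kappa^*(\mathcal F)=\lim_{k\to\infty}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,\mathcal J_k).$$

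*For $p=1/2$, if $\mathcal F$ is also closed under $f\mapsto f^\oplus$, the same formula holds with $\mathcal L^{(2)}_k$ in place of $\mathcal J_k$.*

*Proof.* For the upper bound, apply Theorem 3 with $\mathcal C$ the class of all functions, $T=1$ and $\delta=\beta/3$, and let $\alpha\to0$. For the lower bound, apply Theorem 4 to each $f\in\mathcal F$, and let $\beta,\gamma\to0$. □

**Proposition 6.** *Fix $m,q\ge0$, $T\ge1$ and $\varepsilon>0$, and let $d\to\infty$. Let $f(x)=(-1)^{x_i}$ for a uniform $i\in[d]$, and draw $T$ independent challenges from $\mu$. There is an $\varepsilon$-accurate stateful model against which any mitigator of total cost $(m,q)$ satisfies*

$$\Pr[\text{at most }p_0T/2\text{ outputs differ from }f]\le2^me^{-p_0T/8}+o(1).$$

*If $m=0$ and $T=1$, the output is correct with probability at most $1-p_0+o(1)$.*

## B Coordinate oracles from independent queries

### B.1 Two-point tests

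A *test* is a randomized map $y\mapsto(c,z)$, with $c\in[-2,2]$, such that $z\sim\mu$ when $y\sim\mu$. Its *value* is $\mathbf E[c\,f(y)f(z)]$.

**Lemma 7.** *Given $R$ tests, there is a procedure that uses $N=O(R^2\varepsilon^{-2}\log(2R/\delta))$ samples and $N$ queries, which are i.i.d. from $\mu$. Against any stateful model, with probability at least $1-\delta$:*

- *it aborts or estimates all $R$ values to within $21\varepsilon$;*
- *it does not abort if the model is $\varepsilon$-accurate.*

*Proof.* Add an audit, test $0$, which sets $c=1$ and $z=y$. In round $t$, draw a fresh sample $y_t$ and a uniform $j_t\in\{0,\dots,R\}$. Apply test $j_t$ to get $(c_t,z_t)$, and query $z_t$ to get $a_t$. Put $E_t=\mathbf 1[a_t\ne f(z_t)]$ and

$$\bar E=\frac1N\sum_tE_t,\qquad \bar E_j=\frac{R+1}N\sum_{t:j_t=j}E_t,\qquad \hat v_j=\frac{R+1}N\sum_{t:j_t=j}c_tf(y_t)a_t.$$

The procedure can compute $\bar E_0$. It aborts if $\bar E_0>3\varepsilon$, and otherwise returns the $\hat v_j$.

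The $z_t$ are i.i.d. from $\mu$ and independent of $(j_t)_t$. So the $j_t$ remain i.i.d. uniform after conditioning on the model's whole view, which determines $(E_t)_t$. By Hoeffding's inequality, $|\bar E_j-\bar E|\le\varepsilon$ for all $j$, except with probability $\delta/3$.

Except with a further probability $\delta/3$, every $\hat v_j$ would be within $\varepsilon$ of its value if each $a_t$ were replaced by $f(z_t)$. This replacement changes $\hat v_j$ by at most $4\bar E_j$. If there is no abort then $\bar E_j\le5\varepsilon$, so the total error is at most $21\varepsilon$.

For an $\varepsilon$-accurate model, $E_t$ has conditional expectation at most $\varepsilon$ given the past. Azuma's inequality gives $\bar E\le2\varepsilon$ except with probability $\delta/3$, and then $\bar E_0\le3\varepsilon$. □

### B.2 Reading the influential features

A *feature* is a vector $\xi\in\mathbb F_2^d$, and its value on $x$ is $\xi\cdot x\bmod 2$. We use two systems of features. Each has weights $w(\xi)\ge0$ of total at most $W$. In each, every set $U=\{\xi:L\xi=b\}$ defined by linear equations has a test whose value $I(U)$ satisfies

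$$\max_{\xi\in U}w(\xi)\le I(U)\le\sum_{\xi\in U}w(\xi).\tag{2}$$

**Coordinates.** The $i$th unit vector has weight $w_i=\sum_{S\ni i}\hat f(S)^2e^{-|S|/k}$, and all other vectors have weight zero. Since $ue^{-u/k}\le k$, we may take $W=k$. Let $B$ index the unit vectors in $U$, and set

$$I(U)=\sum_{S\cap B\ne\emptyset}\hat f(S)^2e^{-|S|/k}.$$

The test flips a fair coin. On heads it uses $c=2$ and all $\rho_i=e^{-1/k}$. On tails it uses $c=-2$ and changes $\rho_i$ to $0$ for $i\in B$. By (1), its value is $I(U)$.

**Parities** (for $p=1/2$). Let $w(\xi)=\hat f(\xi)^2$ and $W=1$. The test picks a uniform vector $a$ and sets $z=y\oplus L^{\top}a$ and $c=(-1)^{a\cdot b}$. Its value is $\sum_{\xi\in U}w(\xi)$.

Let $H_\tau=\{\xi:w(\xi)\ge\tau\}$. The *pattern* of $\xi$ on points $x^1,\dots,x^s$ is $(\xi\cdot x^j)_{j\le s}$.

**Lemma 8.** *There is a procedure* Read-features *that, given arbitrary points $x^1,\dots,x^s$, uses $\mathrm{poly}(s,W/\tau,\log\frac1\delta)$ samples and i.i.d. queries. With probability at least $1-\delta$:*

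- *it aborts or returns the patterns of a set $\mathcal S$ with $H_\tau\subseteq\mathcal S\subseteq H_{\tau/2}$;*
- *it does not abort if the model is $(\tau/168)$-accurate.*

*Proof.* Choose a uniform linear map $L:\mathbb F_2^d\to\mathbb F_2^\ell$, where $\ell=\lceil\log_2(640W^2/\tau^2)\rceil$. Call its fibers *buckets*. By Markov's inequality, with probability at least $0.9$,

$$\sum_{\xi\ne\xi':\,L\xi=L\xi'}w(\xi)w(\xi')\le\tau^2/64.$$

Call such an $L$ *good*. A bucket with total weight $u$ and largest weight $u^*$ contributes at least $u^2-uu^*\ge(u-u^*)^2$ to this sum. So for good $L$, every bucket has weight at most $\tau/8$ outside its heaviest feature.

Suppose we know $I(U)$ and $I(U\cap\{\xi:\xi\cdot x^j=1\})$ to within $\tau/8$, for every bucket $U$ and every $j$. Retain the buckets whose estimate is at least $3\tau/4$. By (2), every member of $H_\tau$ is the heaviest feature of a retained bucket. Conversely, the heaviest feature $\xi$ of a retained bucket has weight at least $\tau/2$.

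The $j$th estimate for this bucket is at least $3\tau/8$ if $\xi\cdot x^j=1$, and at most $\tau/4$ otherwise. Thresholding at $\tau/3$ therefore recovers the pattern of $\xi$.

Do this for $O(\log\frac1\delta)$ independent maps $L$, obtaining all estimates from one call to Lemma 7 with $\varepsilon=\tau/168$ and failure probability $\delta/2$. Return the patterns reported by more than half of the maps. More than half of the maps are good except with probability $\delta/2$, and the claim follows. □

## C Local mitigators against stateful models

We now prove Theorem 3. Let $\lambda=\alpha/(2k)$. Take $\tau=\lambda^2/3$ for coordinates and $\tau=\alpha^22^{-k}/36$ for parities.

A *hypothesis* consists of $\ell\le k$ distinct features and a function $h$ of their values. For coordinates we require $h\in\mathcal C'_\ell$, and for parities $h$ is arbitrary. The integers $s_0\le s$ are chosen in Section C.1.

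> **Algorithm 1: Mitigator**
>
> *Setup.*
> 1. Draw training examples $(x^j,f(x^j))$ for $j\le s$.
> 2. Run Read-features on $x^1,\dots,x^s$. Call the first $s_0$ bits of a pattern its *fingerprint*.
> 3. For parities only, discard every feature whose empirical Fourier coefficient has magnitude below $2\sqrt\tau$.
> 4. Among hypotheses on the remaining features, minimize the training error plus $\lambda\ell$. Break ties lexicographically by fingerprints and then by $h$. Store $h$ and the fingerprints.
>
> *Evaluation on $x^*$.* Run Read-features on $x^1,\dots,x^{s_0},x^*$. Find the patterns that begin with the stored fingerprints, and apply $h$ to their last bits. Output $\bot$ if either phase aborts or a lookup fails.

### C.1 Efficiency

The set $H_{\tau/2}$ depends only on $f$ and has at most $2W/\tau$ elements. Call the training set *good* if:

- the features in $H_{\tau/2}$ have distinct fingerprints;
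- every hypothesis on $H_{\tau/2}$ has training error within $\lambda/8$ of its loss;
- for parities, every empirical coefficient on $H_{\tau/2}$ is within $\sqrt\tau$ of the true one.

Two distinct features differ on a random point with probability at least $p_0$, so we may take $s_0=O(\log(W/(\tau\delta)))$. For coordinates there are at most $(k+1)(2k/\tau)^k|\mathcal C'_k|$ hypotheses. By Hoeffding's inequality and a union bound, $s=\mathrm{poly}(k/\alpha,\log|\mathcal C'_k|,\log\frac1\delta)$ makes the training set good with probability at least $1-\delta$. For parities, $s=\mathrm{poly}(2^k/\alpha,\log\frac1\delta)$ suffices.

Items 1 and 2 now follow from Lemma 8, with Step 4 done by enumeration.

### C.2 Canonicalization and accuracy

**Lemma 9.** *Fix a good training set. Steps 3 and 4 select the same hypothesis $g$ for every $\mathcal S$ with $H_\tau\subseteq\mathcal S\subseteq H_{\tau/2}$. It uses only features in $H_\tau$ and satisfies the accuracy bound of Theorem 3.*

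*Proof.* Write $\mathrm{opt}$ for the distance from $f$ to the relevant class.

For coordinates, we use the pruning argument of [DMN19] and [CDS26, Lemma 6]. Suppose a hypothesis $h$ uses a coordinate $i\notin H_\tau$. Fixing $x_i$ to a $p$-biased random bit increases the expected loss by

$$\frac12\sum_{S\ni i,\,|S|\le k}\hat f(S)\hat h(S)\le\frac12\sqrt{e\,w_i}\le\frac\lambda2.$$

So some restriction lowers the objective of Step 4 by at least $\lambda-\lambda/2-\lambda/4>0$. Every minimizer thus lies on $H_\tau$, and the tie-breaking rule does not depend on $\mathcal S$.

Pruning an optimal member of $\mathcal C_k$ in the same way gives a hypothesis on $H_\tau$ whose loss plus penalty is at most $\mathrm{opt}+\lambda k$. Hence $\operatorname{dist}(g,f)\le\mathrm{opt}+\lambda k+\lambda/4\le\mathrm{opt}+\alpha$.

For parities, every feature surviving Step 3 lies in $H_\tau$, so the surviving set does not depend on $\mathcal S$. It contains every $\xi$ with $|\hat f(\xi)|\ge3\sqrt\tau$. Let $V$ be the span of the parities in an optimal hypothesis. Let $V'$ be spanned by those $\xi\in V$ with $|\hat f(\xi)|\ge3\sqrt\tau$.

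The conditional expectations of $f$ given the parities in $V$ and in $V'$ differ by at most $3\sqrt{2^k\tau}=\alpha/2$ in $L^2$. The sign of the latter is therefore an available hypothesis of loss at most $\mathrm{opt}+\alpha/4$. Hence $\operatorname{dist}(g,f)\le\mathrm{opt}+\alpha/4+\lambda k+\lambda/4\le\mathrm{opt}+\alpha$. □

Define $\mathcal G^{\rm ideal}(f)$ as the law of $g$ conditioned on a good training set. It does not involve the model, and it satisfies item 3.

### C.3 Security

If the training set is good, couple the execution with its $g$. Otherwise draw $g\sim\mathcal G^{\rm ideal}(f)$ independently.

Every call to Read-features uses fresh samples, so Lemma 8 applies conditionally on the past. Except with probability $(T+2)\delta$, the training set is good and all $T+1$ calls meet their guarantee. Unless there is an abort, setup then stores $g$. The features of $g$ lie in $H_\tau$, so each evaluation reports them, and their fingerprints identify them uniquely. The output is thus $g(x^*)$. Since $\varepsilon=\tau/168$, an $\varepsilon$-accurate model causes no abort on this event. This proves Theorem 3. □

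## D Limits of mitigation against stateful models

### D.1 The attack

A list of strings partitions $[d]$ into *cells* according to the values of its columns. A string is *balanced* for the list if its fraction of ones in every cell is within $d^{-1/4}$ of $p$. A list is *regular* if each string is balanced for its predecessors.

Consider regular lists of bounded length, as $d\to\infty$. All cells have size $\Omega(d)$, and a uniformly random column has law within $o(1)$ of $\mu$. By Hoeffding's inequality, a fresh draw from $\mu$ is unbalanced with probability $e^{-\Omega(\sqrt d)}$.

Our model starts with the list of challenges. If that list is not regular, it behaves honestly. Otherwise its snapshot equals $f$ on balanced strings and $+1$ elsewhere. A balanced query is *accepted* and appended to the list. After $q$ queries the model becomes honest. It is $e^{-\Omega(\sqrt d)}$-accurate.

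*Proof of Proposition 6.* Fix the coins, the sample points and a regular list of challenges. For each $b\in\{\pm1\}^m$, consider the run in which the mitigator is told that the sample labels are $b$. The true success probability is at most the sum of the success probabilities of these $2^m$ runs.

Fix $b$, and partition the indices $i$ by the resulting sequence of answers. On each part the queries and outputs are fixed. Membership in the part depends only on the $i$th column of its accepted queries. By regularity, the $i$th column of the challenges has law within $o(1)$ of $\mu$ on each nonempty part. Under $\mu$, the outputs are wrong independently, each with probability at least $p_0$. This gives the second claim, and a Chernoff bound gives the first. □

### D.2 Two-sided correlations

Let $(A,\pi)$ be a finite probability space. For each $j\in[n]$, let $\nu_{j,0}$ and $\nu_{j,1}$ be distributions on $A\times B_j$, with $B_j$ finite. Both must have first marginal $\pi$, and they must have a common second marginal $\pi_j'$. For complex functions with $|F|,|G|\le1$, define

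$$\psi(x)=\mathbf E[F(Y)G(Z)],\qquad (Y_j,Z_j)\sim\nu_{j,x_j}\text{ independently}.$$

Let $\mathcal T(A,\pi)$ be the set of all such $\psi:\{0,1\}^n\to\mathbb C$, and write $\mathcal T=\mathcal T(\{0,1\}^m,\mu)$.

For $\theta\in\mathbb R^n$, let $P_\theta(x)=e^{\mathrm i\theta\cdot x}$. A *basic function* is a coordinate if $p\ne1/2$, and a linear form modulo $2^m$ if $p=1/2$. Coordinates are basic in both cases. The next two lemmas are proved in Section E.

**Lemma 10.** *Every $\psi\in\mathcal T(A,\pi)$ is a finite sum $\sum_\theta c_\theta P_\theta$ with $\sum_\theta|c_\theta|\le1$.*

**Lemma 11.** *For rational $p$, $m\geq 1$ and $\gamma>0$, there is $K_1=K_1(p,m,\gamma)$ with the following property. For every real $\psi\in\mathcal T$, some partition $\mathcal B$ generated by at most $K_1$ basic functions satisfies $\|\psi-\mathbf E[\psi\mid\mathcal B]\|_2\le\gamma$.*

The class $\mathcal T$ captures everything a mitigator can predict under the attack.

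**Lemma 12.** *Fix a decomposition $f=f_1+f_2$ into real functions. If a mitigator of cost $(m,q)$ is $(\varepsilon,\beta)$-secure with loss $\kappa$ on all $f_\sigma$, then as $d\to\infty$,*

$$1-2(\kappa+\beta)\le\mathbf E|f_1|+2^{m+q}\sup_{\psi\in\mathcal T\text{ real}}|\mathbf E[f_2\psi]|+o(1).$$

*Proof.* Draw $\sigma$ uniformly and $x^*\sim\mu$, and run the attack. Let $O$ be the output, with $\bot$ counted as $0$. Security gives $\mathbf E[f(x^*_\sigma)O]\ge1-2(\kappa+\beta)$. The contribution of $f_1$ to this expectation is at most $\mathbf E|f_1|$.

To bound the contribution of $f_2$, fix the coins, $x^*$ and the sample points $Y=(y^1,\dots,y^m)$. All of these are independent of $\sigma$. At a cost of $o(1)$, assume that the list $(x^*,Y)$ is regular.

There are at most $2^{m+q}$ transcripts of labels and answers. Each determines the output and the list $Z$ of accepted queries. As a function of $\sigma$, the indicator that a given transcript occurs is $F(Y_\sigma)G(Z_\sigma)$. Here $F\in\{0,1\}$ checks the sample labels, and $G\in\{0,1\}$ checks the answers.

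Let $\hat\nu$ be the law of the column $(x_i^*,Y_i,Z_i)$ for uniform $i\in[d]$. By regularity, its $(x^*,Y)$ marginal and its $(x^*,Z)$ marginal are each within $o(1)$ of $\mu$. By compactness of the probability simplex, $\hat\nu$ is within $o(1)$ of a law $\nu$ for which both marginals equal $\mu$ exactly.

A uniform injection is within total variation distance $n^2/d$ of $n$ independent uniform indices. Since $n$ is fixed,

$$\mathbf E_\sigma[f_2(x_\sigma^*)F(Y_\sigma)G(Z_\sigma)]=\mathbf E[f_2\psi]+o(1),$$

where $\psi\in\mathcal T$ uses $\nu_{j,b}=\nu(\,\cdot\mid x^*=b)$. The error terms are uniform over mitigators. Summing over transcripts proves the lemma. □

### D.3 Proof of Theorem 4

Put $\eta=\gamma2^{-m-q-1}$ and $K_1=K_1(p,m,\eta)$. Start with the trivial partition $\mathcal B$, and let $f_1=\mathbf E[f\mid\mathcal B]$ and $f_2=f-f_1$.

Suppose some real function $u$ of $K_1$ basic functions has $|u|\le1$ and $|\mathbf E[f_2u]|>\eta$. Add those basic functions to $\mathcal B$. By Cauchy–Schwarz, this raises $\|f_1\|_2^2$ by more than $\eta^2$. The process therefore stops with at most $K_1/\eta^2$ basic functions.

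At that point Lemma 11 and $\|f_2\|_2\le1$ give $|\mathbf E[f_2\psi]|\le2\eta$ for every real $\psi\in\mathcal T$. Also $\mathbf E|f_1|=1-2\operatorname{dist}(f,\operatorname{sign}f_1)$. Lemma 12 yields

$$\kappa+\beta\ge\operatorname{dist}(f,\operatorname{sign}f_1)-\gamma/2-o(1),$$

which is the first assertion.

For the second, let $f_1$ be the conditional expectation of $f$ given the at most $\eta^{-2}$ parities with $|\hat f(\xi)|\ge\eta$. Every Fourier coefficient of $f_2=f-f_1$ has magnitude below $\eta$. By Cauchy–Schwarz and Parseval,

$$\big|\mathbf E[f_2(x\oplus x')P_\theta(x)P_{\theta'}(x')]\big|=\Big|\sum_\xi\hat f_2(\xi)\hat P_\theta(\xi)\hat P_{\theta'}(\xi)\Big|\le\eta .$$

Lemma 10 gives $|\mathbf E[f_2^\oplus\psi]|\le\eta$ for all $\psi\in\mathcal T$. Now apply Lemma 12 to $f^\oplus=f_1^\oplus+f_2^\oplus$. □

**Examples.** The parity of $n$ bits has distance $(1-|1-2p|^{n-K})/2$ from $\mathcal J_K$. So for rational $p\neq1/2$, parities have $\kappa^*=1/2$.

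Against a fixed model at $p=1/3$, form three queries column by column. Where $x_i^*=1$, use a random column of weight one. Where $x_i^*=0$, use the zero column or a random column of weight two, each with probability $1/2$. Every query has law $\mu$, and the product of the answers is correct with probability at least $1-3\varepsilon$.

At $p=1/2$, the inner product function on $n$ bits has correlation at most $2^{-n/4}$ with every $P_\theta$. Its distance from $\mathcal L_K^{(2^m)}$ therefore tends to $1/2$. So quadratic polynomials over $\mathbb F_2$ have $\kappa^*=1/2$, although the standard seven-query self-corrector handles a fixed model.

## E Proofs of Lemmas 10 and 11

Define $M_{j,b}:L^2(\pi'_j)\to L^2(\pi)$ by $(M_{j,b}v)(y)=\mathbf E_{\nu_{j,b}}[v(Z)\mid Y=y]$. These operators are contractions, and

$$\psi(x)=\Big\langle\bigotimes_jM_{j,x_j}\,G,\ \bar F\Big\rangle.\tag{3}$$

### E.1 Dilation

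*Proof of Lemma 10.* Pad the two spaces at each coordinate to equal dimension. Any contraction $M$ is a corner of the unitary [Hal50]

$$\begin{pmatrix}M&(I-MM^*)^{1/2}\\(I-M^*M)^{1/2}&-M^*\end{pmatrix}.$$

After padding $F$ and $G$ with zeros, (3) thus holds with unitaries $U_{j,b}$ in place of $M_{j,b}$. Put $V_j=U_{j,0}^{-1}U_{j,1}$ and $F'=(\bigotimes_jU_{j,0})^{-1}\bar F$. Then $\psi(x)=\langle\bigotimes_jV_j^{x_j}G,F'\rangle$.

Expand $G$ and $F'$ in the tensor product of orthonormal eigenbases of the $V_j$. Each basis vector contributes a multiple of one phase $P_\theta$. By Cauchy–Schwarz, the coefficients have total magnitude at most $\|G\|_2\|F'\|_2\le1$. □

### E.2 Large angles

Let $r=2^m$ if $p=1/2$ and $r=1$ otherwise. Put $\Theta=(2\pi/r)\mathbb Z$.

**Lemma 13.** *For rational $p$ and $\eta>0$ there is $c=c(p,m,\eta)\in(0,1)$ with the following property. If $\ell$ coordinates of $\theta$ are at distance at least $\eta$ from $\Theta$, then $|\mathbf E[\psi P_\theta]|\le(1-c)^\ell$ for all $\psi\in\mathcal T$.*

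*Proof.* **Fair dice.** We first show that if $\{0,1\}^m$ splits into $r'$ parts of equal $\mu$-measure, then $r'$ divides $r$. This is clear for $p=1/2$.

Otherwise write $p=a/(a+b)$ with $a,b$ coprime. By symmetry, assume that some prime divides $a$. The point $y$ has measure $a^{|y|}b^{m-|y|}/(a+b)^m$, and the prime divides every numerator except that of $y=0$. So the part containing $0$ has a different measure from any other part, which forces $r'=1$.

**A product bound.** We follow the semidefinite method of [CSUU08]. Let $N_j=(1-p)\nu_{j,0}+pe^{\mathrm i\theta_j}\nu_{j,1}$, so that

$$\mathbf E[\psi P_\theta]=\sum_{Y,Z}F(Y)G(Z)\prod_jN_j(Y_j,Z_j).$$

Let $\mathrm{val}_j\le1$ be the maximum of $\operatorname{Re}\sum_{y,z}N_j(y,z)\langle v_z,u_y\rangle$ over complex unit vectors $u_y,v_z$. This is a strictly feasible semidefinite program. By duality, there are weights $w,w'\ge0$ with $\sum_yw_y+\sum_zw'_z=\mathrm{val}_j$ such that, for all scalars $a_y,b_z$,

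$$\operatorname{Re}\sum_{y,z}N_j(y,z)\bar a_yb_z\le\sum_yw_y|a_y|^2+\sum_zw'_z|b_z|^2.$$

Rescaling and rotating $a$ and $b$ shows that this form has norm at most $2$ on $L^2(w)\times L^2(w')$. Such norms multiply under tensor products. Since $|F|,|G|\le1$ and $2\sqrt{\sum w\sum w'}\le\mathrm{val}_j$ at each coordinate, we obtain

$$|\mathbf E[\psi P_\theta]|\le\prod_j\mathrm{val}_j.$$

**One coordinate.** For optimal vectors,

$$(1-p)\,\mathbf E_{\nu_{j,0}}\|v_Z-u_Y\|^2+p\,\mathbf E_{\nu_{j,1}}\|e^{\mathrm i\theta_j}v_Z-u_Y\|^2=2(1-\mathrm{val}_j).$$

The two laws have the same second marginal, so there is a triple with $(Y,Z)\sim\nu_{j,0}$ and $(Y',Z)\sim\nu_{j,1}$. The triangle inequality gives

$$\mathbf E\|e^{\mathrm i\theta_j}u_Y-u_{Y'}\|^2\le4(1-\mathrm{val}_j)/p_0.\tag{4}$$

The left side is continuous in $\theta_j \bmod 2\pi$, in the coupling of $Y,Y'\sim\mu$, and in the unit vectors $u_y$, which may be taken in $\mathbb C^{2^m}$. These parameters range over a compact set.

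If the left side vanishes, the law of $u_Y$ is invariant under multiplication by $e^{\mathrm i\theta_j}$. This law has finite support, so $e^{\mathrm i\theta_j}$ has some finite order $r'$, and all orbits have size $r'$. Numbering the points of each orbit splits $\{0,1\}^m$ into $r'$ parts of equal measure. Hence $r'$ divides $r$ and $\theta_j\in\Theta$.

So for $\theta_j$ at distance at least $\eta$ from $\Theta$, the left side of (4) has a positive minimum depending only on $p,m,\eta$. This gives $\mathrm{val}_j\le1-c$. □

### E.3 Small angles

The next proof bounds a circulation by decomposing it into cycles, as is done for non-reversible Markov chains [Mat06].

**Lemma 14.** *If $\psi\in\mathcal T(A,\pi)$ and $\|\varphi\|_\infty\le\eta$, then*

$$|\mathbf E[\psi P_\varphi]-\mathbf E[\psi]\,\mathbf E[P_\varphi]|\le16|A|\eta.$$

*Proof.* Assume $8|A|\eta\le1$, since otherwise the bound is trivial. Fix a coordinate and drop its index. Put $\nu=(1-p)\nu_0+p\nu_1$ and $\Delta=\nu_1-\nu_0$, so that $|\Delta|\le\nu/p_0$ entrywise. For unit vectors $a\in L^2(\pi)$ and $b\in L^2(\pi')$, let $D=\sum_{y,z}\nu(y,z)|a_y-b_z|^2$. We claim that

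$$\Big|\sum_{y,z}\Delta(y,z)\bar a_yb_z\Big|\le2|A|D/p_0.\tag{5}$$

Orient each edge $yz$ by the sign of $\Delta(y,z)$. The row and column sums of $\Delta$ vanish, so $|\Delta|$ is a circulation. It is therefore a nonnegative combination of simple directed cycles $y_1,z_1,\dots,y_\ell,z_\ell$ with $\ell\le|A|$.

With indices taken cyclically, a cycle of unit weight contributes

$$\sum_i(\bar a_{y_i}-\bar a_{y_{i+1}})\,b_{z_i}=\sum_i(\bar a_{y_i}-\bar a_{y_{i+1}})(b_{z_i}-b_{z_1}).$$

Its magnitude is at most $\big(\sum|a_y-b_z|\big)^2\le2|A|\sum|a_y-b_z|^2$, where both sums run over the edges of the cycle. Summing over the cycles proves (5).

For complex $\zeta$ with $|\zeta|\le p_0/(4|A|)$, it follows that

$$\operatorname{Re}\sum_{y,z}(\nu+\zeta\Delta)(y,z)\,\bar a_yb_z\le1-\frac D2+\frac{2|A||\zeta|D}{p_0}\le1.$$

Thus $(1-u)M_0+uM_1$ is a contraction for every complex $u$ with $|u-p|\le p_0/(4|A|)$. By (3), the multilinear extension of $\psi$ is bounded by $1$ on the polydisc of this radius around $\mathbf p=(p,\dots,p)$.

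We have $\psi(\mathbf p)=\mathbf E[\psi]$ and $\mathbf E[\psi P_\varphi]=\mathbf E[P_\varphi]\,\psi(u)$, where

$$u_j=\frac{pe^{\mathrm i\varphi_j}}{1-p+pe^{\mathrm i\varphi_j}},\qquad|u_j-p|\le2p_0\eta.$$

The polynomial $\zeta\mapsto\psi(\mathbf p+\zeta(u-\mathbf p))-\psi(\mathbf p)$ vanishes at $0$ and is bounded by $2$ for $|\zeta|\le1/(8|A|\eta)$. The Schwarz lemma at $\zeta=1$ finishes the proof. □

### E.4 The structure theorem

Every $P_\omega$ with $\omega\in\Theta^n$ lies in $\mathcal T(\mathbb Z_r,\text{uniform})$. To see this, take $Z_j=Y_j+x_j\bmod r$, $F(Y)=e^{-\mathrm i\omega\cdot Y}$ and $G(Z)=e^{\mathrm i\omega\cdot Z}$.

**Lemma 15.** *For rational $p$ and $\gamma>0$ there is $\ell=\ell(p,m,\gamma)$ with the following property. For each $\theta$ there is a function $Q$ of at most $\ell+1$ basic functions, with $|Q|\le1$, such that $|\mathbf E[\psi(P_\theta-Q)]|\le\gamma$ for all $\psi\in\mathcal T$.*

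*Proof.* Let $\eta=\gamma/(16r2^m)$, take $c$ from Lemma 13, and choose $\ell$ with $(1-c)^\ell\le\gamma$. Let $\omega\in\Theta^n$ be nearest to $\theta$, and let $J=\{j:|\theta_j-\omega_j|>\eta\}$. If $|J|>\ell$, take $Q=0$ and apply Lemma 13.

Otherwise write $\theta=\omega+\varphi'+\varphi$, with $\varphi'$ supported on $J$ and $\varphi$ supported off $J$. Take $Q=P_\omega P_{\varphi'}\,\mathbf E[P_\varphi]$.

Using independent copies of the two constructions shows that $\psi P_\omega$ belongs to $\mathcal T(\{0,1\}^m\times\mathbb Z_r,\ \mu\times\text{uniform})$. It stays in this class when $x_J$ is fixed, since we may set both couplings at each $j\in J$ equal to the selected one. Apply Lemma 14 for each value of $x_J$ and average. The error is at most $16r2^m\eta=\gamma$. □

*Proof of Lemma 11.* We first check that any function of $K$ basic functions, bounded by $1$, is a linear combination of members of $\mathcal T$ whose coefficients have total magnitude at most some $\Lambda_K=\Lambda_K(p,m)$.

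For $p=1/2$, Fourier expansion on $\mathbb Z_r^K$ gives at most $r^K$ phases $P_\omega$ with $\omega\in\Theta^n$ and coefficients of magnitude at most $1$. These phases lie in $\mathcal T$, after identifying $\{0,1\}^m$ with $\mathbb Z_r$.

For $p\ne1/2$, expand into at most $2^K$ indicators $\mathbf 1[x_J=a]$. For $j\in J$, let $Z_j=Y_j$ when $x_j=a_j$, and let $Z_j$ be an independent copy of $Y_j$ otherwise. Let $F$ and $G$ both be the product, over $j\in J$, of the first bit of the $j$th argument minus $p$. This shows that $(p(1-p))^{|J|}\mathbf 1[x_J=a]\in\mathcal T$.

Now start with the trivial partition. Suppose the current partition $\mathcal B$ is generated by at most $K$ basic functions, and $h=\psi-\mathbf E[\psi\mid\mathcal B]$ has $\|h\|_2>\gamma$. Then $\mathbf E[h\psi]>\gamma^2$, so Lemma 10 gives a $\theta$ with $|\mathbf E[hP_\theta]|>\gamma^2$.

The function $h$ is a combination of members of $\mathcal T$ with total coefficient at most $1+\Lambda_K$. Applying Lemma 15 with accuracy $\gamma^2/(2+2\Lambda_K)$ therefore gives a $Q$ with $|\mathbf E[hQ]|\ge\gamma^2/2$.

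Add the basic functions of $Q$ to $\mathcal B$. Their number is bounded in terms of $p,m,\gamma,K$. By Cauchy–Schwarz, $\|\mathbf E[\psi\mid\mathcal B]\|_2^2$ increases by at least $\gamma^4/4$. This quantity never exceeds $1$, so the process stops within $4/\gamma^4$ steps. The final number of basic functions is bounded in terms of $p$, $m$ and $\gamma$ alone. □
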